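# Minimax horizon exponents for treatment effects over time with low-rank heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric estimation of the effect of a sequence of $T$ treatments can require exponentially many patients. Two-stage meta-learners are built on the hope that treatment effects are simpler than the process that generates the data. We determine how much of the exponential cost disappears when "simpler" means that effects vary between patients in at most $d$ unknown directions. We assume binary treatments, bounded outcomes, sequential ignorability, and known propensity scores in $[\eta,1-\eta]$ for a fixed $\eta<1/2$. The dynamics and the assignment policy are otherwise arbitrary. For fixed $d$ and fixed small accuracy, the minimax number of patients with a given history needed to compare two sequences that start differently is
$$\exp\big(\Theta(T^{1-1/(2d+2)})\big).$$
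The same holds for $d+1$ unobserved responder types with additive effects, so two, three and four types give the exponents $3/4$, $5/6$ and $7/8$. We also determine the joint dependence on horizon and accuracy. A new rank-minimizing meta-learner attains every exponent without knowing $d$, although we do not show that it is computationally efficient.

## 1 Introduction

Patients with chronic diseases are treated repeatedly, and each decision responds to what the earlier ones achieved. Health records document these trajectories. They are therefore a natural source for learning which treatment sequence would benefit a patient with a given history.

Frauen et al. (2025) developed model-agnostic *meta-learners* for this task. Their analysis points to two opposing forces. (i) **Low overlap:** a given sequence of length $T$ may be exponentially rare, and their inverse-propensity-weighted (IPW) and doubly robust (DR) learners divide by products of $T$ propensity scores. (ii) **Simple effects:** treatment effects may have much less structure than the outcomes, which two-stage learners can exploit. Their convergence rates treat the horizon as fixed, so they leave open how far (ii) can offset (i).

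One way to avoid the products is to assume that each treatment has a constant effect given the initial history (Lewis & Syrgkanis, 2021; Ma et al., 2025). But patients with the same initial history can respond differently. Physicians learn about these differences during treatment and act on them.

In this paper, we quantify the cost of such heterogeneity. We measure it by the *effect rank*, the number of directions in which patients' effect profiles vary. Rank zero is the constant-effect model, and rank $T$ is the nonparametric model. Under the assumptions in the abstract, every fixed rank has its own exponent in the horizon.

Our **contributions** are as follows.

1. We propose a meta-learner that uses only short products of inverse propensities. We bound its error for any propensity and regression estimators that satisfy uniform error bounds (Theorem 1).
2. For every fixed rank, with known propensities and a fixed initial history, we determine the logarithm of the minimax sample size up to constants, jointly in horizon and accuracy (Theorem 2).
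3. We show that very weak heterogeneity already causes this difficulty. With $\lfloor\log T\rfloor$ nearly identical additive responder types, $\exp(\Omega(T/\log T))$ patients can be necessary (Theorem 3).

## 2 Related work

Table 1 groups the closest works by what they assume.

**Table 1.** Dependence on the horizon $T$.

| Model | Work | Dependence on $T$ |
|---|---|---|
| Unrestricted effects | Frauen et al. (2025); Hess et al. (2025) | Pseudo-outcomes built from $T$ inverse propensities |
| Parametric blips | Lewis & Syrgkanis (2021) | Upper bound, exponential unless feedback is weak |
| Partially observed Markov models | Jajoo (2026); Luo et al. (2026) | Exponential lower bounds |
| Fixed effect rank $d$ | This paper | $\exp(\Theta(T^{1-1/(2d+2)}))$ |

**Meta-learners over time.** Frauen et al. (2025) stabilize the DR-learner with inverse-variance weights, and Hess et al. (2025) construct an orthogonal overlap-weighted loss. Both reweight patients according to their initial history. In the static setting, Kennedy et al. (2024) give a minimax account of what smooth effects are worth. We ask the corresponding question about the horizon.

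**Structural nested mean models.** We use the decomposition of an outcome into one-step effects, or *blips*, due to Robins (1994, 2004). Lewis & Syrgkanis (2021) estimate blips by backward recursion. The bound in their Theorem 3 grows exponentially in the horizon when a feedback parameter exceeds one. Ma et al. (2025) give a neural implementation. These methods specify how blips depend on post-baseline covariates, whereas we leave this dependence unknown. We know of no earlier matching bounds for any fixed rank $d\ge1$.

**Off-policy evaluation.** Multi-step importance weights go back to Precup et al. (2000). Zhang & Jiang (2025), Jajoo (2026) and Luo et al. (2026) study the difficulty caused by history-dependent policies. Kwon et al. (2024) explore latent Markov decision processes with $M$ contexts using policies with at most $2M-1$ checkpoints. Our chains of interventions have the same length, but their learner collects data online and their model is Markov given the context.

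**Control.** Our lower bound adapts the "zooming" idea from quantized control (Brockett & Liberzon, 2000; Nair & Evans, 2004), in which a controller shrinks its range after a success and enlarges it after a failure. In our construction, the zoom level is stored in the posterior probability of a responder type.

## 3 Problem setup

**Data-generating process.** We observe $n$ independent trajectories $(X_1,A_1,\dots,X_T,A_T,Y)$ with $A_t\in\{0,1\}$ and $Y\in[0,1]$. The covariates take values in standard Borel spaces and include any intermediate outcomes. Write $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$ and $\pi_t=\mathbb P(A_t=1\mid H_t)$.

Time 1 is the prediction time, so $H_1$ holds the entire earlier record. In the notation of Frauen et al. (2025), $T=\tau+1$. We fix a history $h$ and condition all population quantities on $H_1=h$.

**Causal estimands.** For $\bar a,\bar b\in\{0,1\}^T$, let $Y(\bar a)$ denote the potential outcome. The conditional average potential outcome (CAPO) and the conditional average treatment effect (CATE) are
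$$\mu_{\bar a}(h)=\mathbb E[Y(\bar a)\mid H_1=h],\qquad \tau_{\bar a,\bar b}(h)=\mu_{\bar a}(h)-\mu_{\bar b}(h).$$

**Assumption 1 (Identifiability).** For a fixed $\eta\in(0,1/2)$ and all $t$: (i) $Y=Y(A_{1:T})$; (ii) $\eta\le\pi_t\le1-\eta$; (iii) $A_t\perp (Y(\bar a))_{\bar a}\mid H_t$.

Set $\mu^{\bar a}_{T+1}=Y$, and define the response functions and blips by
$$\mu_t^{\bar a}=\mathbb E[\mu_{t+1}^{\bar a}\mid H_t,A_t=a_t],\qquad \gamma_t^{\bar a}=\mathbb E[\mu_{t+1}^{\bar a}\mid H_t,A_t=1-a_t]-\mu_t^{\bar a}.$$
The g-formula (Robins, 1986) gives $\mu_t^{\bar a}=\mathbb E[Y(A_{1:t-1},a_{t:T})\mid H_t]$. Likewise, $\gamma_t^{\bar a}$ is the CATE at $H_t$ of departing from $\bar a$ at time $t$ and following it afterwards.

**Effect heterogeneity.** We use two models, one nested in the other.

**Definition 1 (Effect rank).** A process has *effect rank at most $d$* for $\bar a$ if there is a possibly unobserved random vector $\theta\in[-1,1]^T$ with
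$$\gamma_t^{\bar a}=\mathbb E[\theta_t\mid H_t]\ \text{ for all }t,\qquad \operatorname{rank}\operatorname{Cov}(\theta\mid H_1=h)\le d.$$

The mean of $\theta$, its directions of variation and its relation to the trajectory are all unknown. Taking $\theta_t=\gamma_t^{\bar a}$ shows that every process has effect rank at most $T$.

**Definition 2 (Responder types).** A process has *$m$ responder types* if there are an unobserved variable $Z$ with at most $m$ values and profiles $\theta(z)\in\mathbb R^T$ with $\|\theta(z)\|_1\le1$, such that $A_t\perp (Z,(Y(\bar a))_{\bar a})\mid H_t$ and
$$\mathbb E\big[Y(A_{1:t-1},a_{t:T})-Y(A_{1:t-1},b_{t:T})\mid H_t,Z\big]=\sum_{s\ge t}\theta_s(Z)(a_s-b_s)\tag{1}$$
for all $t,\bar a,\bar b$.

In this model, effects within a type are additive and do not depend on the history. Since $\gamma_t^{\bar a}=(1-2a_t)\mathbb E[\theta_t(Z)\mid H_t]$, the effect rank is at most $m-1$ for every $\bar a$. We prove upper bounds under Definition 1 and lower bounds under Definition 2.

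## 4 A meta-learner based on short weights

We estimate each CAPO separately and subtract. For a given $\bar a$, relabel the treatments so that $\bar a=(0,\dots,0)$.

### 4.1 Adjustment over short windows

Let $\rho_t^1=A_t/\pi_t$ and $\rho_t^0=(1-A_t)/(1-\pi_t)$. A *probe* $u$ is a formal product of distinct symbols from $\{\pi_t,\rho_t^0,\rho_t^1\}_{t\le T}$, with at most one $\rho$-factor per time. We write $|u|$ for the number of factors and allow the empty product $1$.

A probe is *available at $t$* if it contains only factors $\pi_j$ with $j\le t$ and $\rho_j^0,\rho_j^1$ with $j<t$. It is then a function of $H_t$, and it remains available at later times. Define
$$y(u)=\mathbb E[uY],\qquad c(u)=\mathbb E[u],\qquad G(u,s)=\mathbb E[u\theta_s].$$
We always have $0\le c(u)\le1$, and $c(u)=1$ if $u$ has no $\pi$-factor.

Consider a window $t\le j<v$, where $1\le t<v\le T+1$, and a pattern $\sigma=(\sigma_t,\dots,\sigma_{v-1})$ of treatments. Put
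$$\rho^\sigma=\prod_{t\le j<v}\rho_j^{\sigma_j},\qquad \rho^\sigma_{<s}=\prod_{t\le j<s}\rho_j^{\sigma_j},$$
and write $\rho^{\mathbf 0}$ for the zero pattern on the same window.

**Lemma 1.** We have $\mu_{\bar a}(h)=y(1)-\sum_{s=1}^TG(\pi_s,s)$. Moreover, if $u$ is available at $t$, then $y(u\rho^\sigma)-y(u\rho^{\mathbf 0})=\mathcal L_{u,\sigma}(G)$, where
$$\mathcal L_{u,\sigma}(G)=\sum_{t\le s<v}\sigma_sG(u\rho^\sigma_{<s},s)+\sum_{s=v}^T\big[G(u\rho^\sigma\pi_s,s)-G(u\rho^{\mathbf 0}\pi_s,s)\big].\tag{2}$$

*Proof.* See Appendix A.1.

These equations are linear in the unknown table $G$, which has the form
$$G(u,s)=c(u)\psi_s+K(u,s),\qquad \psi=\mathbb E\theta,\qquad K(u,\cdot)=\mathbb E[u(\theta-\psi)].$$
Every row of $K$ lies in the range of $\operatorname{Cov}(\theta)$, so $\operatorname{rank}K\le d$. Also $|K(u,s)|\le2$ and $K(1,\cdot)=0$.

### 4.2 Rank minimization

• **RM-learner.** The *rank-minimizing learner* takes an integer budget $B\ge1$ and a tolerance $\varepsilon>0$.

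1. Fit propensity scores $\hat\pi_t\in[\eta,1-\eta]$. Let $\hat u$ denote a probe evaluated with them.
2. On an independent sample, regress the pseudo-outcomes $\hat uY$ and $\hat u$ on $H_1$ for every $|u|\le B$. Call the predictions at $h$ $\hat y(u)$ and $\hat c(u)$. Clip $\hat c(u)$ to $[0,1]$, and set it to 1 if $u$ has no $\pi$-factor.
3. Consider vectors $\hat\psi\in[-1,1]^T$ and tables $\hat K$ with entries in $[-2,2]$ and $\hat K(1,\cdot)=0$. Put $\hat G(u,s)=\hat c(u)\hat\psi_s+\hat K(u,s)$. Minimize $\operatorname{rank}\hat K$ subject to
$$\big|\mathcal L_{u,\sigma}(\hat G)-\hat y(u\rho^\sigma)+\hat y(u\rho^{\mathbf 0})\big|\le4T\varepsilon\tag{3}$$
for all windows, patterns and probes $u$ available at $t$ with $|u|+(v-t)+1\le B$.
4. Return $\hat\mu_{\bar a}(h)=\hat y(1)-\sum_s\hat G(\pi_s,s)$, clipped to $[0,1]$.

Ties are broken by a fixed measurable rule. If (3) is infeasible, the learner returns $1/2$. Steps 1 and 2 can use any machine learning model, and every pseudo-outcome lies in $[0,\eta^{-B}]$.

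## 5 Theoretical analysis

**Assumption 2 (Estimation).** On an event $\mathcal E$, with the fitted propensities held fixed:

- (i) $\mathbb E[|\hat\pi_t-\pi_t|\mid H_1=h]\le r_\pi$ for all $t$.
- (ii) Every regression in Step 2 has error at most $\eta^{-B}r_{\mathrm{PO}}$ at $h$, relative to the conditional mean of its pseudo-outcome.

The factor $\eta^{-B}$ in (ii) is the range of the pseudo-outcomes. Our sample size bounds are expressed through
$$\Phi_d(T,\delta)=T^{\frac{2d+1}{2d+2}}+T^{\frac{2d}{2d+1}}\Big(\log\frac1\delta\Big)^{\frac1{2d+1}}+\log\frac1\delta .$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and the effect rank for $\bar a$ is at most $d$. On $\mathcal E$, the following hold.

(a) Let $\varepsilon\ge\eta^{-B}(r_{\mathrm{PO}}+Br_\pi/\eta)$. For any integer $k\ge1$ with $(2d+1)(k+1)\le B$, and with $N=\lceil T/k\rceil$,
$$|\hat\mu_{\bar a}(h)-\mu_{\bar a}(h)|\le C_d\,T\,3^N\,(8T\varepsilon)^{1/(3N)^{2d}},\qquad C_d=32\cdot16^d(2d+1)!.$$

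(b) Suppose $r_\pi,r_{\mathrm{PO}}\le n^{-\nu}$ for some $\nu>0$. Choose $B=\lfloor\nu\log n/(4\log(1/\eta))\rfloor$ and $\varepsilon=n^{-\nu/2}$. There is $C=C(d,\eta,\nu)$ such that, for all $\delta\in(0,1)$, the error is at most $\delta/2$ whenever $\log n\ge C\,\Phi_d(T,\delta)$.

*Proof.* See Appendix A.2.

**Interpretation of Theorem 1.** The tuning in (b) does not involve $d$, so one learner adapts to all fixed ranks. Any polynomial rates in Assumption 2 give the same power of $T$, and faster rates only improve $C$.

For fixed $d$ and $\delta$, the required sample size is $e^{o(T)}$. Under fair-coin assignment, a sample of this size contains nobody who follows $\bar a$, with probability tending to one. The IPW pseudo-outcomes for $\bar a$ then all vanish.

## 6 Matching lower bounds

To isolate the horizon, we now let all patients share the history $h$ and give the estimator the true propensity functions. Among processes that satisfy Assumption 1, define three classes:

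- $\mathcal P_d$ contains those with effect rank at most $d$ for both $\bar a$ and $\bar b$.
- $\mathcal T_m$ contains those with $m$ responder types.
- $\mathcal T_m^\omega\subset\mathcal T_m$ contains those whose profiles are pairwise within $\omega$ in $\ell_1$.

Let $n^*(\mathcal P,\delta)$ be the smallest $n$ for which some estimator is within $\delta$ of $\tau_{\bar a,\bar b}(h)$ with probability at least $3/4$, for every process in $\mathcal P$. Put $\delta_0=(1-2\eta)/80$.

**Theorem 2.** For every integer $d\ge0$ and every $\eta\in(0,1/2)$, there are $c,C,T_0>0$ such that, for all $T\ge T_0$, all $\delta\in(0,\delta_0]$ and all $\bar a,\bar b$ with $a_1\ne b_1$,
$$c\,\Phi_d(T,\delta)\le\log n^*(\mathcal T_{d+1},\delta)\le\log n^*(\mathcal P_d,\delta)\le C\,\Phi_d(T,\delta).$$

**Theorem 3.** Fix $\eta\in(0,1/2)$ and let $a_1\ne b_1$.

(a) For fixed $d\ge1$ there is $c>0$ such that, for large $T$ and $\omega=\exp(-cT^{1/(2d+2)})$,
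$$\log n^*(\mathcal T^\omega_{d+1},\delta_0)\ge c\,T^{1-1/(2d+2)}.$$

(b) For fixed $\omega>0$ there is $c>0$ such that, for large $T$,
$$\log n^*(\mathcal T^\omega_{\lfloor\log T\rfloor},\delta_0)\ge c\,T/\log T.$$

*Proofs.* See Appendices A.3 and A.4.

**Where the exponent comes from.** Two explanations of the data, each of rank $d$, differ in one mean profile and up to $2d$ further directions. A physician who reacts to the history can use each of these $2d+1$ components to cancel what remains of the difference between the two explanations. The cancellation must succeed on all $n$ trajectories.

The mean profile can reduce the difference to about $e^{-q}$, where $q=T/\log n$. Each further direction multiplies this exponent by $q$. The explanations become indistinguishable when $q^{2d+1}\gtrsim\log n$, which gives the first term of $\Phi_d$.

**Approximate homogeneity is not enough.** By Theorem 3(a), two types whose profiles differ by less than any inverse polynomial in $T$ already raise the exponent from $1/2$ to $3/4$.

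**The role of adaptive assignment.** Suppose the $\pi_t$ are constants and the process is in $\mathcal T_m$. Lemma 1 with a window of length one gives $\mathbb E[(\rho_t^1-\rho_t^0)Y]=\mathbb E\theta_t(Z)$, because $A_t\perp Z\mid H_t$. Hence $Y\sum_t(a_t-b_t)(\rho_t^1-\rho_t^0)$ is unbiased for the CATE. The terms of the sum are orthogonal, so its second moment is at most $T/(\eta(1-\eta))$. For any number of additive types, the superpolynomial cost therefore comes from assignments that respond to the history.

## 7 Discussion

Between constant effects and unrestricted effects lies an infinite hierarchy of sample complexities. Every fixed effect rank removes the exponential cost of the horizon, and none makes it polynomial in the worst case.

**Limitations.** The lower bounds use carefully designed assignment policies, and a given application may be much easier. The minimax statements concern a fixed history. Generalizing across histories enters only through Assumption 2. The constants in Theorem 2 depend on $d$, and we do not have matching bounds when $d$ grows with $T$. The RM-learner fits up to $2(3T+1)^B$ regressions per sequence and solves a nonconvex problem. We have not evaluated it empirically.

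**Future directions.** It would be useful to find an efficient relaxation of Step 3, and testable conditions on the assignment policy under which polynomial sample sizes suffice.

## Appendix A: Proofs

We use Hoeffding's (1963) inequality in its maximal form. For $k$ independent centered variables, each in an interval of length $l$, the probability that some partial sum is at least $y>0$ is at most $\exp(-2y^2/(kl^2))$.

### A.1 Proof of Lemma 1

Drop the superscript $\bar a=(0,\dots,0)$ and put $\xi_s=\mu_{s+1}-\mu_s-A_s\gamma_s$. Then $\mathbb E[\xi_s\mid H_s,A_s]=0$, and
$$Y=\mu_t+\sum_{s=t}^T(A_s\gamma_s+\xi_s).\tag{4}$$
If $u'$ is available at $s$, Definition 1 gives $\mathbb E[u'\gamma_s]=G(u',s)$. Taking expectations in (4) with $t=1$ proves the first claim.

For the second claim, multiply (4) by $u\rho^\sigma$ and take expectations. Each $\rho_j^{\sigma_j}$ has mean one given $H_j$. Hence the first term equals $\mathbb E[u\mu_t]$, and in the $s$-th summand we may delete all factors with $j>s$. The remaining weight is a function of $(H_s,A_s)$, so the contribution of $\xi_s$ vanishes.

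For $s<v$, the identity $\mathbb E[\rho_s^{\sigma_s}A_s\mid H_s]=\sigma_s$ leaves $\sigma_sG(u\rho^\sigma_{<s},s)$. For $s\ge v$, the summand leaves $G(u\rho^\sigma\pi_s,s)$. Subtracting the same expression for the zero pattern gives (2). ∎

### A.2 Proof of Theorem 1

**Step 1: Reduction to a homogeneous system.** Each factor of $u$ or $\hat u$ is at most $\eta^{-1}$. Corresponding factors at time $j$ differ by at most $\eta^{-2}|\hat\pi_j-\pi_j|$. Telescoping gives $\mathbb E|\hat u-u|\le B\eta^{-B-1}r_\pi$. On $\mathcal E$, all $\hat y(u)$ and $\hat c(u)$ are therefore within $\varepsilon$ of their targets.

The form (2) has at most $2T$ terms, with coefficients in $\{0,\pm1\}$. For the true pair $(\psi,K)$, the left side of (3) is thus at most $2T\varepsilon+2\varepsilon$. This pair is feasible, so $\operatorname{rank}\hat K\le d$. Define
$$\Delta=\hat\psi-\psi,\qquad F=\hat K-K,\qquad D(u,s)=\hat c(u)\Delta_s+F(u,s),\qquad \zeta=8T\varepsilon.$$
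Then
$$\operatorname{rank}F\le2d,\qquad |F(u,s)|\le4,\qquad D(1,\cdot)=\Delta,\qquad|\mathcal L_{u,\sigma}(D)|\le\zeta\tag{5}$$
for all equations imposed in (3).

Put $x=\zeta^{1/(3N)^{2d}}$. If $x>1/(C_dT)$, the claimed bound exceeds one and holds trivially. We may therefore assume $x\le1/(C_dT)$. In particular, $\zeta\le x$.

**Step 2: A large entry would force a large rank.** We claim that
$$|F(u,s)|<x\quad\text{whenever $u$ is available at $s$ and }|u|\le k+1.\tag{6}$$

Suppose that $(u_1,s_1)$ violates (6). For $i=1,\dots,2d+1$, we construct increasing times $s_i$ and probes $u_i$ available at $s_i$, with $|u_i|\le i(k+1)$. Writing $e_i=(3N)^{i-1}$ and $F_i=(F(u_j,s_l))_{j,l\le i}$, they will satisfy
$$|F(u_i,s_i)|\ge x^{e_i},\qquad|\det F_i|\ge x^{e_i}.\tag{7}$$
For $i=2d+1$, this contradicts $\operatorname{rank}F\le2d$. For $i=1$, it holds by assumption. Suppose it holds for some $i\le2d$.

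*Find a sharp drop in the existing rows.* For $s_i\le t\le T$, let
$$f(t)=\max_{t\le s\le T}\ \max_{u\in\{1,u_1,\dots,u_i\}}|D(u,s)|,$$
and let $f(t)=0$ for $t>T$. The function $f$ is nonincreasing. Since $|F(u,s)|\le|D(u,s)|+|D(1,s)|$, we have $f(s_i)\ge x^{e_i}/2$.

Put $\kappa=x^{e_i+1}$, and let $j\ge0$ be the smallest integer with
$$f(s_i+(j+1)k)\le\kappa f(s_i+jk).$$
Because $s_i+Nk>T$, we have $j\le N-1$. By minimality of $j$,
$$w:=f(s_i+jk)\ge\kappa^{N-1}x^{e_i}/2.$$
Since $x\le1/(32T)$, it follows that
$$\frac{w\,x^{e_i}}{16T}\ge\frac{\kappa^{N-1}x^{2e_i}}{32T}\ge x^{(N+1)e_i+N}\ge x^{e_{i+1}}\ge\zeta.\tag{8}$$
In particular, $\zeta\le w/2$. Choose $u\in\{1,u_1,\dots,u_i\}$ and $t\ge s_i+jk$ with $|D(u,t)|=w$. Then $u$ is available at $t$, and $f(t+k)\le\kappa w$.

*Obtain a new row beyond the drop.* Apply (5) to $u$, with $v=\min(t+k,T+1)$ and $\sigma=(1,0,\dots,0)$. This equation is among those imposed, because $|u|+k+1\le(i+1)(k+1)\le B$. It reads
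$$\Big|D(u,t)+\sum_{s=t+k}^T\big[D(u\rho^\sigma\pi_s,s)-D(u\rho^{\mathbf 0}\pi_s,s)\big]\Big|\le w/2.$$
The sum must be nonempty, and one of its at most $2T$ entries has absolute value at least $w/(4T)$. Call this entry $D(u_{i+1},s_{i+1})$. The probe $u_{i+1}$ is available at $s_{i+1}\ge t+k$ and has at most $(i+1)(k+1)$ factors.

We have $|\Delta_{s_{i+1}}|\le\kappa w\le w/(8T)$. Consequently,
$$w':=|F(u_{i+1},s_{i+1})|\ge\frac w{8T},\qquad |F(u_l,s_{i+1})|\le2\kappa w\le16T\kappa w'\quad(l\le i).$$

*Bound the determinant.* Expand $\det F_{i+1}$ along its last column. Every $i\times i$ minor is at most $i!\,4^i$ in absolute value, so
$$|\det F_{i+1}|\ge w'\big(x^{e_i}-16T\kappa\cdot i\cdot i!\,4^i\big)\ge\frac{w'x^{e_i}}2\ge\frac{w\,x^{e_i}}{16T}.$$
The middle inequality uses $i\cdot i!\,4^i\le(2d+1)!\,16^d$ and $x\le1/(C_dT)$. By (8), both inequalities in (7) hold for $i+1$. This proves (6).

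**Step 3: The mean profile.** Split $\{1,\dots,T\}$ into $N$ consecutive blocks of length at most $k$. Let $V_j$ be the sum of $|\Delta_s|$ over blocks $j,\dots,N$, with $V_{N+1}=0$.

Apply (5) with $u=1$ and any pattern on block $j$. All entries of $F$ in this equation are covered by (6). Each later $\Delta_s$ has coefficient $\hat c(\rho^\sigma\pi_s)-\hat c(\rho^{\mathbf 0}\pi_s)\in[-1,1]$. Hence
$$\Big|\sum_{s\text{ in block }j}\sigma_s\Delta_s\Big|\le V_{j+1}+\zeta+2Tx\le V_{j+1}+3Tx.$$
Let $\sigma$ indicate first the positive and then the negative coordinates of $\Delta$, and add the two inequalities. This gives $V_j+3Tx\le3(V_{j+1}+3Tx)$, so $\|\Delta\|_1\le3Tx(3^N-1)$.

By Lemma 1 and (6),
$$|\hat\mu_{\bar a}(h)-\mu_{\bar a}(h)|\le(T+1)\varepsilon+\sum_s|D(\pi_s,s)|\le x+\|\Delta\|_1+Tx\le3^{N+1}Tx.$$
This proves (a).

**Step 4: Sample size.** Write $\Phi=\Phi_d(T,\delta)\ge1$ and take $k=\lceil\Phi\rceil$. If $\log n\ge C\Phi$ with $C$ large, then $B\ge(2d+1)(k+1)$ and
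$$\eta^{-B}(r_{\mathrm{PO}}+Br_\pi/\eta)\le(1+B/\eta)n^{-3\nu/4}\le\varepsilon.$$
By (a), the error is at most $\delta/2$ provided
$$\frac\nu2\log n\ge\log(8T)+(3N)^{2d}\Big(N\log3+\log(2C_dT)+\log\frac1\delta\Big).\tag{9}$$

We have $N\le1+T/\Phi\le2T^{1/(2d+2)}$. All terms on the right of (9) that do not involve $\delta$ are therefore $O_d(T^{(2d+1)/(2d+2)})$. Moreover, $\Phi\ge\log(1/\delta)$ and $\Phi^{2d+1}\ge T^{2d}\log(1/\delta)$, so $N^{2d}\log(1/\delta)=O_d(\Phi)$. Thus (9) holds for large $C$, which proves (b). ∎

### A.3 Two nearly indistinguishable populations

Relabel the treatments so that $a_t\ge b_t$ for all $t$. Then $a_1=1$ and $b_1=0$. Define
$$\beta=1-2\eta,\qquad\alpha=\frac\beta{20},\qquad c_0=\frac{\beta^2}{32},\qquad\lambda=\big\lceil\log_2(2+2/\beta)\big\rceil,\qquad\Gamma=2^\lambda,\qquad c_1=\frac{c_0}{4\lambda}.$$
Choose an integer $q_0\ge8/\beta$ such that $2e\lambda q\le e^{c_0q/2}$ for all $q\ge q_0$. These constants depend only on $\eta$.

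**Proposition 1.** Let $d\ge0$, $q\ge q_0$ and $J\ge4$ be integers. Put $L=Jq^{2d}$ and $\omega=2^{2-J/2}$, and suppose $1+(2d+1)Lq\le T$. Assume one of the following:

- (A) $J=q$ and $\delta<\alpha/2$.
- (B) $\delta<\alpha2^{-J-1}$.

Then $n^*(\mathcal T^\omega_{d+1},\delta)\ge e^{c_1L}/(2d+2)$.

*Proof.* We first construct one law for covariates and treatments. We then attach two different populations to it.

**Step 1: Schedule and profiles.** After time 1, run phases $i=0,\dots,2d$ in order. In case (B), omit phase 0. Phase $i$ consists of $J_i=Jq^i$ rounds of length $k_i=q^{2d+1-i}$. Every phase has length $Lq$, so the schedule fits into $T$ steps.

Define amplitudes and failure allowances by $\alpha_0=\alpha$, $\ell_0=0$, and
$$\alpha_i=\alpha2^{-J_{i-1}/2},\qquad\ell_i=\lfloor J_{i-1}/(2\lambda)\rfloor\qquad(i\ge1).$$
Define vectors $\phi^i\in\mathbb R^T$ by
$$\phi_t^i=\frac{\alpha_i2^{-j}}{\beta k_i}\quad\text{if $t$ lies in round }j\in\{0,\dots,J_i-1\}\text{ of phase }i.$$
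In addition, set $\phi_1^0=\alpha$ in case (A) and $\phi_1^0=\alpha2^{-J}$ in case (B). All other entries are zero.

For $i\ge1$, we have $\|\phi^i\|_1\le2\alpha_i/\beta$. Also $J_{i-1}\ge Ji\ge J+4(i-1)$, so $\alpha_i\le\alpha2^{-J/2}4^{1-i}$. Therefore
$$\|\phi^0\|_1\le\frac3{20},\qquad\sum_{i\ge1}2^{i+2}\|\phi^i\|_1\le\frac{32}{20}2^{-J/2}\le\frac8{20},\qquad\sum_{i\ge1}\|\phi^i\|_1\le\frac1{20}.\tag{10}$$

**Step 2: Covariates and treatments.** The covariate is $X_t=(M_t^1,\dots,M_t^{2d})$, with $X_1=0$. Put $M_t^0=1$ and $S_t=2A_t-1$. Define the gain and the residual by
$$g_t=\sum_{i=0}^{2d}\phi_t^iM_t^i,\qquad R_t=\sum_{s\le t}g_sS_s.$$
During a phase, set $S_t=-\operatorname{sgn}(g_tR_{t-1})$ with probability $1-\eta$, and choose the opposite sign otherwise. Here $\operatorname{sgn}(0)=1$. Outside the phases, use a fair coin. Thus $\pi_t\in[\eta,1-\eta]$.

Covariates are constant within a round. The *scale* of round $j$ in phase $i$ is $r=\alpha_i2^{-j}|M^i|$, so that $|g_t|=r/(\beta k_i)$ during the round. The round *fails* if $|R|\le r$ just before it and $|R|>r/2$ at its end.

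For $i\ge1$, the coordinate $M^i$ changes only in the following two situations.

- At the first time of phase $i$, it moves from 0 to $\pm\Gamma^{-\ell_i}$ with equal probabilities.
- At the first time of a later round of phase $i$, if the previous round failed and $|M^i|<1$, it moves to $\pm\Gamma M^i$ with probabilities $(1\pm\Gamma^{-1})/2$.

Hence $|M_t^i|\le1$, and
$$\mathbb E[M_{t+1}^i\mid H_t,A_t]=M_t^i.\tag{11}$$
Write $\mathsf K_t(\cdot\mid H_t,A_t)$ for this transition kernel, and $\mathbb P_0$ for the resulting law of $(H_T,A_T)$.

**Step 3: A round rarely fails.** Condition on the history at the start of a round of length $k$ and scale $r$, and suppose $|R|\le r$. Let $z_j$ be the value of $|R|/|g|$ after $j$ steps of the round, so $z_0\le\beta k$.

Put $\xi_j=-1$ if the preferred sign is chosen at step $j$, and $\xi_j=1$ otherwise. These variables are independent with mean $-\beta$. If $z_{j-1}\ge1$, then $z_j=z_{j-1}+\xi_j$. Otherwise $z_j<2$. Thus
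$$z_k\le\max\Big\{\beta k+\sum_{j=1}^k\xi_j,\ \ 2+\max_{1\le l\le k}\sum_{j=l+1}^k\xi_j\Big\}.$$
Failure means $z_k>\beta k/2$. Since $\beta k\ge8$, this forces $\sum_{j=l+1}^k(\xi_j+\beta)>\beta k/4$ for some $0\le l<k$. Hoeffding's inequality, applied in reverse order, bounds the conditional failure probability by $e^{-c_0k}$.

Even after a failure,
$$|R|\le r+k|g|=(1+1/\beta)r\le\Gamma r/2.\tag{12}$$

**Step 4: The final residual is tiny.** Call phase $i$ *good* if at most $\ell_i$ of its rounds fail. Suppose a good phase starts with $|R|\le\alpha_i\Gamma^{-\ell_i}$. Using (12) and the update rule, induction shows that after $j$ rounds with $f$ failures,
$$|R|\le\alpha_i2^{-j}\Gamma^{f-\ell_i},$$
and that this bound is the scale of the next round, if there is one. The phase therefore ends with $|R|\le\alpha2^{-J_i}$.

For $i\ge1$, the choice of $\ell_i$ gives $\alpha2^{-J_{i-1}}\le\alpha_i\Gamma^{-\ell_i}$. So a good phase establishes the starting condition of the next one. The first phase that is run meets its starting condition by the choice of $\phi_1^0$. Hence $|R_T|\le2^{-L}$ if all phases are good. In case (B) with $d=0$, there are no phases, and this bound is immediate.

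Every phase that is run satisfies
$$k_i\ge q,\qquad \frac{J_i}{\ell_i+1}\le2\lambda q,\qquad k_i(\ell_i+1)\ge\frac L{2\lambda}.$$
By Step 3 and a union bound, the probability that it is not good is at most
$$\binom{J_i}{\ell_i+1}e^{-c_0k_i(\ell_i+1)}\le\big(2e\lambda q\,e^{-c_0k_i}\big)^{\ell_i+1}\le e^{-c_0k_i(\ell_i+1)/2}\le e^{-c_1L}.$$
By (10), $|R_T|\le1$ always. Since $c_1\le\log2$, we obtain
$$\mathbb E_0|R_T|\le(2d+2)e^{-c_1L}.\tag{13}$$

**Step 5: Responder types.** Let $I_+=\{1,\dots,d\}$ and $I_-=\{d+1,\dots,2d\}$. Population $\pm$ has the $d+1$ types $\{0\}\cup I_\pm$. Within each population, put
$$p_t(i)=2^{-i-1}(1+M_t^i/2)\quad(i\in I_\pm),\qquad p_t(0)=1-\sum_{i\in I_\pm}p_t(i)\ge\frac14.$$

Draw $Z$ from $p_1$. Given $Z=z$, draw $X_{t+1}$ from
$$\mathsf K_t(x\mid H_t,A_t)\,\frac{p_{t+1}(z)}{p_t(z)},\tag{14}$$
where $p_{t+1}$ is evaluated at $x$. This is a Doob transform, and it is a probability kernel by (11). Draw treatments as in Step 2.

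The ratios in (14) telescope. In both populations, $(H_T,A_T)$ therefore has law $\mathbb P_0$, and $\mathbb P(Z=z\mid H_t,A_t)=p_t(z)$.

For $i\in I_\pm$, let $W^i(z)=2^{i+2}\mathbf 1\{z=i\}-2$. Then $|W^i|\le2^{i+2}$ and $\mathbb E[W^i(Z)\mid H_t,A_t]=M_t^i$. Put $\psi^+=\phi^0$ and $\psi^-=0$, and define
$$\theta^\pm(z)=\psi^\pm\pm\sum_{i\in I_\pm}W^i(z)\phi^i,\qquad Q_t^\pm=\mp\sum_{i\in I_\pm}\sum_{s<t}\phi_s^iS_s(M_t^i-M_s^i).$$
Given the type and the trajectory, let $Y$ be Bernoulli with mean
$$\frac12+\frac12\sum_{t=1}^T\theta_t^\pm(Z)S_t+\frac12\mathbf 1\{Z=0\}\frac{Q_T^\pm}{p_T(0)}.\tag{15}$$

By (10), $\|\theta^\pm(z)\|_1\le11/20$ and $|Q_T^\pm|/p_T(0)\le8/20$. Thus (15) lies in $[0,1]$. Also by (10), the profiles within each population are pairwise within $\omega$.

Generate the covariates, the outcome and the treatments from separate independent uniform variables. Define $Y(\bar a)$ by running the same mechanism with the treatments set to $\bar a$. Each $A_t$ depends only on $H_t$ and its own uniform variable. This gives Assumption 1 and the conditional independence in Definition 2.

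It remains to check (1). We have
$$Q_{t+1}^\pm-Q_t^\pm=\mp\sum_{i\in I_\pm}(M_{t+1}^i-M_t^i)\sum_{s\le t}\phi_s^iS_s.$$
By (11), this increment has mean zero under $\mathsf K_t$, for either value of $A_t$. Under (14) with $z=0$, the process $Q_t^\pm/p_t(0)$ is therefore a martingale for every choice of future treatments. Given $(H_t,Z)$, the expectation of the last term of (15) does not depend on those treatments. The middle term is linear in the treatments with coefficient vector $\theta^\pm(Z)$. This proves (1), so both populations belong to $\mathcal T_{d+1}^\omega$.

**Step 6: Testing.** Since $\mathbb EW^i(Z)=M_1^i=0$, the two CATEs are $\sum_t\phi_t^0(a_t-b_t)\ge\phi_1^0>2\delta$ and $0$.

Average (15) over $Z$ using the posterior $p_T$. The term $Q_T^\pm$ replaces $M_T^i$ by $M_t^i$ in the coefficient of $S_t$, which gives
$$\mathbb E_\pm[Y\mid H_T,A_T]=\frac12+\frac12\sum_{t=1}^T\Big(\psi_t^\pm\pm\sum_{i\in I_\pm}\phi_t^iM_t^i\Big)S_t.$$
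These two means differ by $R_T/2$. By (13), the laws of one trajectory are within $(d+1)e^{-c_1L}$ in total variation.

Both populations have the same propensity functions. An estimator that is $\delta$-accurate with probability $3/4$ under both yields a test with both error probabilities at most $1/4$. The laws of the full sample must then be at least $1/2$ apart in total variation. Hence $n(d+1)e^{-c_1L}\ge1/2$. ∎

### A.4 Proofs of Theorems 2 and 3

**Upper bounds in Theorem 2.** The middle inequality follows from $\mathcal T_{d+1}\subset\mathcal P_d$.

For the last inequality, run the RM-learner for $\bar a$ and for $\bar b$. Use the true propensities, sample means as regressions, and the tuning of Theorem 1(b) with $\nu=1/4$. There are at most $4(3T+1)^B$ sample means, each of a variable in $[0,\eta^{-B}]$. By Hoeffding's inequality, Assumption 2 holds for both sequences with $r_\pi=0$ and $r_{\mathrm{PO}}=n^{-1/4}$, except with probability at most
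$$8(3T+1)^Be^{-2\sqrt n}.$$
We have $B\le\log n$ and $\Phi_d\ge\sqrt T$. This probability is therefore at most $1/4$ when $\log n\ge C\Phi_d$ and $C$ is large. Theorem 1(b) then bounds the CATE error by $\delta$.

**Lower bound in Theorem 2.** It suffices to prove a lower bound of the order of each of the three terms of $\Phi_d$. Constants depend only on $d$ and $\eta$, and $T$ is large.

*First term.* Since $\delta\le\delta_0=\alpha/4$, we can apply Proposition 1(A) with
$$q=\Big\lfloor\Big(\frac{T-1}{2d+1}\Big)^{1/(2d+2)}\Big\rfloor.\tag{16}$$
Then $L=q^{2d+1}$ is of order $T^{(2d+1)/(2d+2)}$.

*Third term.* Use fair-coin treatments and no covariates. Compare $Y\sim\mathrm{Bernoulli}(1/2)$ with $Y\sim\mathrm{Bernoulli}(1/2+3\delta A_1)$. Both processes lie in $\mathcal T_1$. Their CATEs differ by $3\delta$, and their total variation distance is $3\delta/2$. As in Step 6, $n^*\ge1/(3\delta)\ge\delta^{-1/2}$.

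*Second term.* Put $\ell=\log(1/\delta)$, and fix a small $c'>0$. If $\ell\le T^{1/(2d+2)}$, the second term is at most the first. If $\ell\ge c'T$, it is at most a constant times the third. In the remaining range, take
$$J=\lfloor\log_2(\alpha/\delta)\rfloor-2,\qquad q=\Big\lfloor\Big(\frac{T-1}{(2d+1)J}\Big)^{1/(2d+1)}\Big\rfloor.$$
For large $T$, $J$ is at least 4 and of order $\ell$. For small $c'$, we have $q\ge q_0$. Also $\delta<\alpha2^{-J-1}$. Proposition 1(B) applies, and $L=Jq^{2d}$ is of order $T^{2d/(2d+1)}\ell^{1/(2d+1)}$. ∎

**Proof of Theorem 3.** For (a), use Proposition 1(A) with $q$ from (16). The profiles are within $2^{2-q/2}$ of each other. This is at most $\exp(-cT^{1/(2d+2)})$ for small $c$ and large $T$.

For (b), fix $q\ge q_0$ with $2^{2-q/2}\le\omega$. Let $d$ be the largest integer with $1+(2d+1)q^{2d+2}\le T$. Then $d+1\le\log T$. Maximality of $d$ gives
$$L=q^{2d+1}\ge\frac{T}{(2d+3)q^3}.$$
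The constant $c_1$ does not depend on $d$, so Proposition 1(A) yields
$$\log n^*(\mathcal T^\omega_{\lfloor\log T\rfloor},\delta_0)\ge c_1L-\log(2d+2)\ge c\,T/\log T$$
for large $T$. ∎
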